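# Weakening the Dominance Condition for Polyharmonic Spline Interpolation at Arbitrary Centres

Claude

*Autonomous unpublished manuscript*

AMS classifications: 41A05, 41A25, 41A63, 65D05, 35J40

Keywords: Multivariate interpolation, thin plate splines, Kriging function, Besov spaces, weighted energy inequalities.

**Abstract**

The local error estimates of Wu and Schaback need no separation of the centres, but they require the interpolated function to be dominated by the radial basis function. For polyharmonic splines of integer order $m>n/2$ this means $f\in H^m$. We study how far this condition can be weakened, at interior points, if the centres remain arbitrary. In every dimension $n\ge2$ there is a $p_0>2$ such that, for $2\le p\le p_0$, the Besov space $B^\beta_{p,q}$ guarantees convergence exactly when its traces on hyperplanes lie locally in $H^{m-1/2}$. For all kernels $r^{2m-2}\log r$ in the plane, and for the kernel $r$ in $\mathbb R^3$, we obtain $p_0=\infty$. In these cases a concave modulus of continuity $\omega$ of the derivatives of order $m-1$ guarantees convergence if and only if $\int_0^1\omega(t)^2t^{-2}dt<\infty$. In the remaining cases our $p_0$ is finite and not explicit.

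## 1 Introduction

Let $n\ge2$ and $m>n/2$ be integers. Put $\phi(r)=r^{2m-n}$ for odd $n$ and $\phi(r)=r^{2m-n}\log r$ for even $n$. Let $X=\{x_j\}\subset\mathbb R^n$ be a finite set of centres on which no nonzero polynomial of degree less than $m$ vanishes. A function $f$ then has a unique interpolant
$$s_Xf=\sum_j a_j\phi(|\cdot-x_j|)+P,$$
where $\deg P<m$ and $\sum_j a_j\delta_{x_j}$ annihilates all polynomials of degree less than $m$.

Write $K_\rho(x)$ for the closed ball of radius $\rho$ about $x$, and $h=h_\rho(x)=\max_{y\in K_\rho(x)}\operatorname{dist}(y,X)$ for the local density. For small $h$ and $|\mu|<m-n/2$, Wu and Schaback [17] bound the error by
$$|\partial^\mu(f-s_Xf)(x)|\le C\,h^{m-n/2-|\mu|}\Big(\int|\hat f(t)|^2|t|^{2m}dt\Big)^{1/2}.\tag{1.1}$$
Nothing is assumed about the centres except their density near $x$. Finiteness of the integral is their *dominance condition*, and their paper closes by asking for a weaker one.

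We look for bounds
$$|\partial^\mu(f-s_Xf)(x)|\le C\,h^{\beta-n/p-|\mu|}\,\|f\|_{B^\beta_{p,q}},\qquad|\mu|<m-n/2,\tag{1.2}$$
for $f$ supported in a ball $K_R(x)$ and $h\le h_0$, with $C$ and $h_0$ independent of the centres. For $2\le p\le\infty$ and $1\le q\le\infty$ the decisive condition is
$$\beta>\beta_p,\quad\text{or}\quad\beta=\beta_p\ \text{ and }\ q\le2,\qquad\text{where }\ \beta_p:=m-\tfrac12+\tfrac1p.\tag{1.3}$$
It says that the traces of $B^\beta_{p,q}$ on a hyperplane lie locally in $H^{m-1/2}$, which is the trace space of the dominated functions. We prove the following.

a) There is a $p_0=p_0(n,m)>2$ such that (1.3) implies (1.2) for $2\le p\le p_0$ and $\beta<2m$ (Theorem 5.2).

b) One can take $p_0=\infty$ if $n=2$ or $m=2$. The case $m=2$ consists of the thin plate splines in two and three variables.

c) If (1.3) fails, then some $f\in B^\beta_{p,q}$ has interpolants which tend to infinity almost everywhere along nested sets of centres with dense union (Theorem 6.2).

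Thus no $L^2$-Sobolev space larger than $H^m$ is admissible, while in the cases b) half a derivative can be saved on the Hölder scale, and no more.

Error estimates for undominated functions were given by Brownlee and Light [2] and by Narcowich, Ward and Wendland [13]. Their constants depend on the ratio of fill distance to separation distance. So do the bounds on Lagrange functions of Matveev [9] and of Hangelbroek, Narcowich and Ward [8]. Hangelbroek [7] allows slowly varying densities with local quasi-uniformity, and the recent work of Ehring, Vogel and Haasdonk [4] on Sobolev kernels uses quasi-uniform centres. In one variable there is a mesh-independent theory, resting on Shadrin's proof [14] of de Boor's conjecture.

The proof of (1.1) uses only the norm of the representer $G$ of the error functional, that is, the Kriging function. We determine the regularity of $G$. A cube is either *rigid*, which means that vanishing at the centres implies a Poincaré inequality, or most of its centres lie near a hypersurface. The second alternative produces the exponent $\beta_p$. The main work is to construct weights which show that little of the energy of $G$ reaches the rigid cubes.

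Several ideas are borrowed.

- The decay argument in Section 2 is Matveev's [9].
- The decomposition in Section 3 is in the spirit of Fefferman, Israel and Luli [5], and its count of zeros is related to Yomdin's [18].
- In Section 4, the planar identity extends Miranda's function $|\nabla u|^2-u\Delta u$ [11]; compare [12] for higher orders. Weighted positivity is a method of Maz'ya, see [10], and the pointwise Hardy inequality follows Hajłasz [6].
- The counterexample is a form of Babuška's plate paradox, whose critical exponent $3/2$ for oscillating boundaries appears in Arrieta and Lamberti [1].

Functions are real valued, and constants never depend on $X$. Dyadic cubes are half open. The side of a cube $Q$ is $\ell(Q)$, its open concentric dilates are $\lambda Q$, and $\langle F\rangle_Q$ is the mean of $F$ over $Q$. We write
$$\|u\|_Q^2=\sum_{k=0}^m\ell(Q)^{2k-2m}\int_Q|\nabla^ku|^2 .$$
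Let $P_Qu$ be the polynomial of degree less than $m$ with $\int_Q\partial^\alpha(u-P_Qu)=0$ for $|\alpha|<m$. If $Q'$ is a dyadic child of $Q$, Poincaré's inequality gives
$$|\nabla^k(P_Qu-P_{Q'}u)|\le C\ell(Q)^{m-k}\langle|\nabla^mu|\rangle_Q\quad\text{on }Q.\tag{1.4}$$

## 2 Variational formulation

Put $a(u,v)=\int\nabla^mu\cdot\nabla^mv$, where $\nabla^mu$ is the full tensor of derivatives. Let $\mathcal H_X$ be the Hilbert space of functions with $a(u,u)<\infty$ which vanish on $X$. By Duchon [3], $s_Xu$ is the interpolant of least energy, so it is $a$-orthogonal to $\mathcal H_X$.

Fix $x$ and $|\mu|<m-n/2$, and let $G\in\mathcal H_X$ represent $u\mapsto\partial^\mu u(x)$ on $\mathcal H_X$. The error functional $\nu(u)=\partial^\mu(u-s_Xu)(x)$ is a distribution supported on $X\cup\{x\}$. It satisfies $\nu(u)=a(G,u)$, and hence $\nu=(-\Delta)^mG$.

**Lemma 2.1** *Let $x=0$ and $A\ge1$. Suppose that every point of $K_L(0)$ is within distance 1 of $X$, where $L\ge L_0(n,m)$. Then $\sum\|G\|_{9Q_0}\le C(n,m,A)$, the sum being over the dyadic unit cubes $Q_0$ which meet $K_{AL}(0)$.*

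**Proof.** Choose $r_0$ large. By Markov's inequality, polynomials of degree less than $m$ on a ball $B\subset K_L(0)$ of radius $r_0$ are controlled by their values on $X\cap B$. The Bramble–Hilbert lemma then gives
$$\|G\|_{H^m(B)}\le C\|\nabla^mG\|_{L^2(B)}.\tag{2.2}$$
Let $E(r)=\int_{|y|>r}|\nabla^mG|^2$. From $E(0)=\partial^\mu G(0)$ and (2.2) we get $E(0)\le C$.

Let $\zeta$ be a cutoff equal to 1 on $K_r(0)$ and supported in $K_{r+1}(0)$. Then $a(G,(1-\zeta)G)=0$. For $r_0\le r\le L-r_0-1$ this and (2.2) yield
$$E(r+1+r_0)\le C\big(E(r-r_0)-E(r+1+r_0)\big).$$
Hence $E(r)\le Ce^{-cr}$ for $r\le L$, and (2.2) disposes of the cubes which meet $K_{L/2}(0)$.

On the connected annulus $L/4<|y|<2AL$, the function $G$ is within $CL^me^{-cL}$ of a polynomial in $H^m$. This polynomial is exponentially small on a ball near $|y|=L/2$, by (2.2). So each of the remaining $O(L^n)$ cubes contributes at most $CL^Ce^{-cL}$. □

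## 3 Rigid cubes

For $n\ge3$ put $\mathcal Du=\nabla^mu$. For $n=2$ put $\mathcal Du=D^mu$, where $D=\partial_1+i\partial_2$. On a cube we have
$$\|u\|_{H^m}\le C(\|\mathcal Du\|_{L^2}+\|u\|_{L^2}).\tag{3.1}$$
For $n=2$ this follows from the theorem of Aronszajn and Smith [15], which gives such an estimate for any family of homogeneous constant coefficient operators of order $m$ whose symbols have no common nonzero complex root. We apply it to $D^m$ and $\bar D^m$, noting that $|\bar D^mu|=|D^mu|$.

A nonzero solution $P$ of $\mathcal DP=0$ is a polynomial which vanishes to order $m$ at only finitely many points. This is clear for $n\ge3$. For $n=2$ we have $P=\sum_{k<m}c_k(z)\bar z^k$ with holomorphic polynomials $c_k$, and all the $c_k$ vanish at such a point.

**Definition 3.2** *A dyadic cube $Q$ is* **rigid** *if $\|u\|_{5Q}\le\Lambda\|\mathcal Du\|_{L^2(5Q)}$ for all $u\in H^m(5Q)$ which vanish on $X\cap5Q$.*

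The constant $\Lambda$ is fixed by the next lemma.

**Lemma 3.3** *There are constants $\Lambda$ and $C_1$, depending only on $n$ and $m$, with the following property. If $Q$ is not rigid and $t\le\ell(Q)$ is dyadic, there are dyadic cubes $Q_i\subset Q$ of side at least $t$ such that*
$$\sum_i\ell(Q_i)^{n-1}\le\tfrac12\ell(Q)^{n-1}$$
*and $(X\cap Q)\setminus\bigcup Q_i$ meets at most $C_1(\ell(Q)/t)^{n-1}$ dyadic cubes of side $t$.*

**Proof.** Let $Q$ be the unit cube, and suppose that the assertion fails for $\Lambda=C_1=j$, for every $j$. We obtain sets $X_j$, sides $t_j$, and functions $u_j$ vanishing on $X_j\cap5Q$ with $\|u_j\|_{5Q}=1$ and $\|\mathcal Du_j\|_{L^2}<1/j$. Necessarily $t_j\to0$. By (3.1) and Rellich's theorem, a subsequence converges in $H^m(5Q)$ to a polynomial $P\ne0$ with $\mathcal DP=0$.

We verify the conclusion for large $j$ with a constant depending only on $P$, which is a contradiction. Drop the index and put $e=u-P$ and $\varepsilon=\|e\|_{H^m(5Q)}$.

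*Choice of the $Q_i$.* Cover neighbourhoods in $Q$ of the points where $P$ vanishes to order $m$ by fixed cubes with $\sum\ell^{n-1}\le1/4$. Next consider the points $y\in Q$ for which
$$\int_{K_\tau(y)}|\nabla^me|^2>\varepsilon\tau^{n-1}\quad\text{for some }\tau\in[t,2].$$
By Vitali's lemma they are covered by dyadic cubes of side at least $t$ with $\sum\ell^{n-1}\le C\varepsilon$. These two families are the $Q_i$. Let $Y$ be a maximal $t$-separated subset of the remaining centres in $Q$. It suffices to show $\#Y\le Ct^{1-n}$.

*Smoothing.* Let $y\in Y$ and $t\le\tau\le2$. The Sobolev–Poincaré inequality gives a polynomial of degree less than $m$ within $C\sqrt\varepsilon\,\tau^{m-1/2}$ of $e$ on $K_\tau(y)$. By telescoping over $\tau=t,2t,\dots$, a single polynomial $T_y$ does this for all these $\tau$, and we may arrange $T_y(y)=e(y)$. It follows that, for $k<m$ and $y,y'\in Y$,
$$|\nabla^kT_y(y)|\le C\sqrt\varepsilon,\qquad|\nabla^k(T_y-T_{y'})(y)|\le C\sqrt\varepsilon\,|y-y'|^{m-1/2-k}.$$
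Whitney's extension theorem [16, Ch. VI] provides $v$ with $\|v\|_{C^{m-1}}\le C\sqrt\varepsilon$ and $v=e$ on $Y$. Thus $w=P+v$ vanishes on $Y$.

*Counting.* At a point $y_0$ of the closure of $Q$ minus the first family, $P$ vanishes to some order $k<m$. By compactness it is enough to count the points of $Y$ in a fixed small ball $U$ about $y_0$. There are none if $k=0$.

If $k\ge1$, choose a direction in which the $k$-th derivative of $P$ at $y_0$ is nonzero, and use a basis of vectors close to this direction as coordinate axes. Then no coordinate derivative of $w$ of order $k$ vanishes in $U$, provided $U$ and $\varepsilon$ are small. Tile space by coordinate cells of side $t$.

If a closed cell in $U$ contains a zero of $w$, then one of its edges contains a zero of some $\partial^\alpha w$ with $|\alpha|<k$. To see this, take a face of least dimension $d\ge1$ which contains such a zero, and take $|\alpha|$ maximal for this face. If $d\ge2$, then $\partial^\alpha w$ has constant strict sign on the connected relative boundary of the face. It therefore has an interior extremum, where a derivative of order $|\alpha|+1$ vanishes. This is impossible.

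By Rolle's theorem, each $\partial^\alpha w$ has at most $k$ zeros on each of the $O(t^{1-n})$ grid lines in $U$. Only $O(t^{1-n})$ cells meet $\partial U$, and every cell contains $O(1)$ points of $Y$. □

**Theorem 3.4** *Let $Q$ be a dyadic cube and $t\le\ell(Q)$ dyadic. Let $N(Q)$ count the dyadic cubes $R\subset Q$ of side $t$ which meet $X$ and lie in no rigid cube contained in $Q$. Then $N(Q)\le2C_1(\ell(Q)/t)^{n-1}$.*

**Proof.** If $Q$ is rigid, then $N(Q)=0$. Otherwise $N(Q)\le C_1(\ell(Q)/t)^{n-1}+\sum_iN(Q_i)$, and we use induction on $\ell(Q)/t$. □

## 4 Construction of weights

In this section $Q_0$ is a dyadic unit cube and $\mathcal R$ is the family of its rigid subcubes of one fixed side $\ell$. The function $G\in H^m(9Q_0)$ vanishes on $X$ and satisfies $a(G,u)=0$ for all $u\in H^m_0(9Q_0)$ which vanish on $X$.

**Theorem 4.1** *There are $p_0\in(2,\infty]$ and $\varepsilon>0$, depending only on $n$ and $m$, and numbers $w_Q\in(0,1]$ such that*
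$$\sum_{Q\in\mathcal R}w_Q^{-1}\|G\|_{5Q}^2\le C\|G\|_{9Q_0}^2,\qquad\sum_{Q\in\mathcal R}\ell^{n-1}w_Q^{p_0/(p_0-2)}\le C\ell^\varepsilon .\tag{4.2}$$
*If $n=2$ or $m=2$, one can take $p_0=\infty$, the exponent then being 1.*

The proof occupies the rest of the section. Fix $\zeta\in C_c^\infty(9Q_0)$ with $\zeta=1$ on $7Q_0$, and put $v=\zeta G$. Suppose that $w$ is smooth and positive, and that $1/w$ and its derivatives up to order $m$ are bounded by fixed constants on $9Q_0\setminus7Q_0$. We have $a(G,\zeta v/w)=0$, and the integrands of $a(G,\zeta v/w)$ and $a(v,v/w)$ agree on $7Q_0$. Therefore
$$a(v,v/w)\le C\|G\|_{9Q_0}^2 .\tag{4.3}$$
For each dyadic cube $Q$, let $0\le\chi_Q\le1$ be a standard cutoff which equals 1 on $Q$ and has compact support in $5Q$.

### The cases $n=2$ and $m=2$

For $0<\delta\le1$ let
$$V=\delta\ell^{-2}\sum_{Q\in\mathcal R}\chi_Q,\qquad\Delta g=Vg\ \text{ in }11Q_0,\qquad g=1\ \text{ on the boundary}.$$
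Then $0<g\le1$. Comparison with a harmonic function outside $5Q_0$ shows $g\ge c$ outside $6Q_0$, so (4.3) applies to $w=g^\alpha$.

Let $g_Q$ be the value of $g$ at the centre of $Q\in\mathcal R$. Harnack's inequality and interior estimates give $g\asymp g_Q$ and $|\nabla^kg|\le Cg_Q\ell^{-k}$ on $5Q$, uniformly in $\delta$. Since $\int Vg=\int g\Delta\zeta\le C$, we also have
$$\sum_{Q\in\mathcal R}\ell^{n-2}g_Q\le C/\delta.\tag{4.4}$$

**Lemma 4.5** *If $n=2$ or $m=2$, there is an $\alpha\in(\frac12,1]$ such that, for all $u\in H^m_0(9Q_0)$,*
$$a(u,g^\alpha u)\ge c\int g^\alpha|\mathcal Du|^2-C\delta\sum_{Q\in\mathcal R}g_Q^\alpha\|u\|_{5Q}^2 ,$$
*where $\alpha$, $c>0$ and $C$ depend only on $n$ and $m$.*

**Proof.** We may assume $u\in C_c^\infty(9Q_0)$.

*Let $n=2$.* Take $\alpha=1$ and put
$$M(u)=\sum_{j,k=0}^{m-1}(-1)^{m-1-j-k}\,(D^j\bar D^ku)\,(D^{m-1-j}\bar D^{m-1-k}u).$$
When $\Delta=D\bar D$ is applied, the sums over $j$ and over $k$ both telescope, leaving
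$$\Delta M(u)=2|D^mu|^2-2u(-\Delta)^mu .$$
Hence $a(u,gu)=\int g|D^mu|^2-\frac12\int Vg\,M(u)$. In each term of the last integral, integrate by parts until both factors $u$ carry at most $m-1$ derivatives. The bounds on $g$ show that the result is at most $C\delta\sum g_Q\|u\|_{5Q}^2$ in modulus.

*Let $n=3$ and $m=2$.* Put
$$w=g^\alpha,\quad b=\nabla g/g,\quad H=\nabla^2g/g,\quad\eta=\nabla u,\quad U=\nabla^2u .$$
We write $bU\eta$ for $b^TU\eta$, and similarly for other products. Then
$$a(u,wu)=\int wS_0,\qquad S_0=|U|^2+2\alpha\,bU\eta+\alpha\,u\,H{:}U-\alpha(1-\alpha)\,u\,bUb .$$
We may add to $S_0$ any expression $w^{-1}\operatorname{div}(wZ)$, where $Z$ is a vector field of compact support.

First compute as if $V=0$ and $\alpha=\frac12$. Then $\nabla b=H-bb^T$, $\operatorname{tr}H=0$ and $\operatorname{div}H=-Hb$. We use the following seven fields.

| $Z$ | $w^{-1}\operatorname{div}(wZ)$ | factor |
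|---|---|---|
| $\lvert\eta\rvert^2b$ | $2bU\eta-\frac12\lvert b\rvert^2\lvert\eta\rvert^2$ | $-25$ |
| $(b\cdot\eta)\eta$ | $\eta H\eta+bU\eta+(b\cdot\eta)\Delta u-\frac12(b\cdot\eta)^2$ | $10$ |
| $uH\eta$ | $\eta H\eta+uH{:}U-\frac12u\,bH\eta$ | $-10$ |
| $u(b\cdot\eta)b$ | $(b\cdot\eta)^2+u\,bH\eta+u\,bUb-\frac32u\lvert b\rvert^2b\cdot\eta$ | $9$ |
| $u\lvert b\rvert^2\eta$ | $\lvert b\rvert^2\lvert\eta\rvert^2+2u\,bH\eta+u\lvert b\rvert^2\Delta u-\frac32u\lvert b\rvert^2b\cdot\eta$ | $-5$ |
| $u^2Hb$ | $2u\,bH\eta+u^2\lvert H\rvert^2-\frac32u^2\,bHb$ | $2$ |
| $u^2\lvert b\rvert^2b$ | $2u\lvert b\rvert^2b\cdot\eta+2u^2\,bHb-\frac52u^2\lvert b\rvert^4$ | $-2$ |

Adding them to $20S_0$ with the listed factors gives
$$\begin{aligned}S={}&20|U|^2-20\,bU\eta+10(b\cdot\eta)\Delta u+4u\,bUb-5u|b|^2\Delta u+\tfrac{15}2|b|^2|\eta|^2+4(b\cdot\eta)^2\\&+8u\,bH\eta-10u|b|^2b\cdot\eta+2u^2|H|^2-7u^2\,bHb+5u^2|b|^4 .\end{aligned}$$
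At a given point choose the third axis along $b$. Put $y_i=|b|\eta_i$, $k_i=uH_{3i}$ and $T=u|b|^2$. Let $U'$ and $H'$ be the trace-free parts of the upper left $2\times2$ blocks of $U$ and $H$. Then
$$\begin{aligned}S={}&20|U'|^2+2u^2|H'|^2+\sum_{i=1}^2\Big[40\big(U_{3i}-\tfrac14y_i\big)^2+4(k_i+y_i)^2+y_i^2\Big]\\&+20\big(U_{33}-\tfrac14y_3-\tfrac1{40}T\big)^2+10\big(U_{11}+U_{22}+\tfrac12y_3-\tfrac14T\big)^2\\&+3\big(k_3+\tfrac43y_3-\tfrac76T\big)^2+\tfrac{29}{12}y_3^2+\tfrac{19}{12}y_3T+\tfrac{67}{240}T^2 .\end{aligned}$$
The last three terms form a positive definite form, since $(\frac{19}{12})^2<4\cdot\frac{29}{12}\cdot\frac{67}{240}$. Consequently
$$S\ge c\big(|U|^2+|b|^2|\eta|^2+u^2|H|^2+u^2|b|^4\big).\tag{4.6}$$

Now vary $\alpha$, keeping the same factors. The terms $\eta H\eta$ still cancel. Every other monomial is bounded by a multiple of the bracket in (4.6), and its coefficient is continuous in $\alpha$. So (4.6) persists for some $\alpha>\frac12$.

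Finally restore $V$. We now have $\operatorname{tr}H=V$ and $\operatorname{div}H=\nabla V+Vb-Hb$, and we apply (4.6) with the trace-free part of $H$. Every additional term contains a factor $V$ or $\nabla V$. On the cubes $5Q$ we have $|b|\le C/\ell$ and $|H|\le C/\ell^2$, so these terms are at most $C\delta\sum_{k\le2}\ell^{2k-4}|\nabla^ku|^2$ there. They vanish elsewhere. □

Apply the lemma to $u=v/g^\alpha$, which vanishes on $X$, and put $w_Q=g_Q^\alpha$. By rigidity and the bounded overlap of the cubes $5Q$,
$$\sum w_Q\|u\|_{5Q}^2\le C\int g^\alpha|\mathcal Du|^2 .$$
For a small fixed $\delta$ the negative term in the lemma is therefore absorbed. Since $\|G\|_{5Q}\le Cw_Q\|u\|_{5Q}$, the first bound in (4.2) follows from (4.3).

By (4.4), Hölder's inequality and $\#\mathcal R\le\ell^{-n}$, we get $\sum\ell^{n-1}w_Q\le C\ell^{2\alpha-1}$. This is the second bound, with $p_0=\infty$.

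### The remaining cases

Call a dyadic cube $Q\subset Q_0$ of side at least $\ell$ *thick* if every covering of the members of $\mathcal R$ in $Q$ by dyadic subcubes $Q'$ satisfies
$$\sum\ell(Q')^{n-3/2}\ge\ell(Q)^{n-3/2}.$$
For $R\in\mathcal R$ let $k(R)$ be the number of thick cubes containing $R$.

Let $\mathcal C(Q)$ be the least value of the sum above. If $\ell(Q)>\ell$, the sum of $\mathcal C$ over the children of $Q$ equals $\mathcal C(Q)$ when $Q$ is not thick, and is at most $2^n\mathcal C(Q)$ when it is. Induction upwards from side $\ell$ gives
$$\sum_{R\in\mathcal R}\ell^{n-3/2}\,2^{-nk(R)}\le\mathcal C(Q_0)\le1.\tag{4.7}$$

Put $W=\exp(\lambda\sum_{Q\text{ thick}}\chi_Q)$ with $0<\lambda\le1$. For $y$ in some $5Q$ with $Q$ thick, let $Q_y$ be a smallest such cube and $d(y)$ its side. At all other points put $d(y)=\infty$. Summing geometric series over the sides, we obtain
$$|\nabla^kW|\le C\lambda Wd^{-k}\quad(k\ge1),\qquad W(y)\le CW(z)\quad(z\in5Q_y).\tag{4.8}$$
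In particular, $W$ changes by a bounded factor over distances $O(\ell)$.

**Lemma 4.9** *For $1\le k\le m$, and uniformly in $\lambda$,*
$$\int Wd^{-2k}|\nabla^{m-k}v|^2\le C\int W|\nabla^mv|^2 .$$

**Proof.** Let $F(y)$ be $|\nabla^mv(y)|$ plus the quadratic mean of $|\nabla^mv|$ over $K_{5n\ell}(y)$. Then $\int WF^2\le C\int W|\nabla^mv|^2$.

Let $Q$ be thick and $A=\langle F^{7/4}\rangle_Q^{4/7}$. Consider the maximal dyadic subcubes $Q'$ of side at least $\ell$ with
$$\int_{Q'}F^{7/4}>\big(\ell(Q')/\ell(Q)\big)^{n-3/2}\int_QF^{7/4}.$$
They satisfy $\sum\ell(Q')^{n-3/2}<\ell(Q)^{n-3/2}$, so some $R\in\mathcal R$ in $Q$ lies in none of them. For all dyadic $Q'$ with $R\subset Q'\subset Q$ we then have
$$\langle F\rangle_{Q'}\le\big(\ell(Q)/\ell(Q')\big)^{6/7}A .$$
Rigidity gives $|\nabla^jP_Rv|\le C\ell^{m-j}\langle F\rangle_R$ on $R$. Add the differences (1.4) along the chain from $R$ to $Q$. On $5Q$ this yields
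$$|\nabla^jP_Qv|\le C\ell(Q)^{m-1-j}\sum_{Q'}\ell(Q')\langle F\rangle_{Q'}\le C\ell(Q)^{m-j}A .$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. The standard potential estimate gives
$$|\nabla^j(v-P_Qv)|\le C\ell(Q)^{m-j}\mathcal M(1_{5Q}F)$$
almost everywhere on $5Q$. Taking $Q=Q_y$ and using (4.8), we conclude that
$$W^{1/2}d^{-k}|\nabla^{m-k}v|\le C\big[\mathcal M\big((W^{1/2}F)^{7/4}\big)\big]^{4/7}.$$
Since $\mathcal M$ is bounded on $L^{8/7}$, the lemma follows. □

The lemma, (4.8) and Leibniz' rule give $a(v,Wv)\ge(1-C\lambda)\int W|\nabla^mv|^2$. Fix $\lambda$ small. Then (4.3) with $w=1/W$, together with rigidity, proves the first bound in (4.2) for $w_R=e^{-\lambda k(R)}$. By (4.7), the second holds with $\varepsilon=\frac12$ and $p_0/(p_0-2)=n/\lambda$. This completes the proof of Theorem 4.1. □

## 5 Error bounds

We return to the representer $G$ of Section 2, which has a pole at $x$. Let $p'$ be the exponent conjugate to $p$.

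**Lemma 5.1** *Let $2<p\le p_0$ and $\kappa=(n-1)(1-p'/2)$. For every dyadic unit cube $Q_0$,*
$$\sum_{Q\subset Q_0\text{ rigid}}\ell(Q)^\kappa\,\|\nabla^mG\|_{L^2(5Q)}^{p'}\le C\|G\|_{9Q_0}^{p'}.$$

**Proof.** Call a cube $Q$ *far* if $x\notin9Q$. If $Q_0$ is far, Theorem 4.1 applies. We have $p'/(2-p')=p/(p-2)\ge p_0/(p_0-2)$, so Hölder's inequality and (4.2) bound the contribution of the cubes of side $\ell$ by $C\ell^{\varepsilon(1-p'/2)}\|G\|_{9Q_0}^{p'}$. These bounds are summable over $\ell$.

In general, normalize $\|G\|_{9Q_0}=1$. Only $O(1)$ cubes of each side are not far, and together they contribute $O(1)$ because $\kappa>0$. Every other rigid cube lies in a maximal far cube $Q_1\subset Q_0$, and there are $O(1)$ of these of each side $t$. By the first case and scaling, $Q_1$ contributes at most $Ct^\kappa\|G\|_{9Q_1}^{p'}$. It remains to show that
$$\|G\|_{9Q_1}\le C(1+\log(1/t))$$
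whenever $Q_1$ contains a rigid cube $R$.

For the dyadic cube $Q'$ of side $\tau$ with $R\subset Q'\subset Q_0$, let $c_\alpha(\tau)$ be the Taylor coefficients of $P_{Q'}G$ at the centre of $R$. By (1.4),
$$|c_\alpha(2\tau)-c_\alpha(\tau)|\le C\tau^{m-n/2-|\alpha|}.$$
The same bound holds for $|c_\alpha(\tau)|$ itself at $\tau=1$, and by rigidity at $\tau=\ell(R)$. Sum from $\ell(R)$ if the exponent is positive, and from 1 otherwise. This gives $|c_\alpha(t)|\le Ct^{m-n/2-|\alpha|}(1+\log(1/t))$, and Poincaré's inequality on $9Q_1$ finishes the proof. □

**Theorem 5.2** *Let $2\le p\le p_0$, with $p_0$ as in Theorem 4.1. Let $\beta<2m$ and $q$ satisfy (1.3), and let $\rho,R>0$. There are $h_0,C>0$ such that (1.2) holds for every set of centres, every point $x$ with $h=h_\rho(x)\le h_0$, and every $f\in B^\beta_{p,q}(\mathbb R^n)$ supported in $K_R(x)$.*

**Proof.** Translate and dilate so that $x=0$ and the local density is 1. Then $f$ becomes $\tilde f=f(x+h\,\cdot)$, and Lemma 2.1 applies with $L=\rho/h$.

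Choose an even $\varphi\in C_c^\infty(K_1(0))$ with integral 1 and vanishing moments of orders $1,\dots,2m$. Put $\varphi_t=t^{-n}\varphi(\cdot/t)$, where $t$ runs through $1,\frac12,\frac14,\dots$. With $B=K_{R/h+2}(0)$, we claim that
$$\Big(\sum_tt^{2\beta_p}\|\varphi_t*\nu\|_{L^{p'}(B)}^2\Big)^{1/2}\le C.\tag{5.3}$$

For a unit cube $Q_0$, let $N_t$ be the union of the cubes $3Q'$, where $Q'\subset Q_0$ is dyadic of side $t$ and meets $X\cup\{0\}$. As $Q_0$ varies, these sets cover the points where $\varphi_t*\nu\ne0$. By Lemma 2.1 it suffices to prove (5.3) with $N_t$ in place of $B$ and $C\|G\|_{9Q_0}$ on the right.

We have $\varphi_t*\nu=\pm t^{-m}\Psi_t*\nabla^mG$, where $\Psi=\nabla^m\varphi$ has mean zero. By Plancherel's theorem, the numbers $e_{Q,t}=\|\Psi_t*(1_{5Q}\nabla^mG)\|_2$ satisfy
$$\sum_te_{Q,t}^2\le C\|\nabla^mG\|_{L^2(5Q)}^2 .$$
This settles the case $p=2$.

For $p>2$, assign each $Q'$ which meets $X$ to the smallest rigid cube $Q$ with $Q'\subset Q\subset Q_0$, if there is one. Assign all the other $Q'$ to $Q_0$. By Theorem 3.4, applied to the children of $Q$, at most $C(\ell(Q)/t)^{n-1}$ cubes are assigned to $Q$. Their triples lie in $3Q$ and have total measure at most $Ct\,\ell(Q)^{n-1}$. Since $\beta_p=m-(1/p'-1/2)$, Hölder's inequality gives
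$$\big(t^{\beta_p}\|\varphi_t*\nu\|_{L^{p'}(N_t)}\big)^{p'}\le C\sum_Q\ell(Q)^\kappa e_{Q,t}^{p'},$$
where $Q$ ranges over $Q_0$ and its rigid subcubes. Take the $\ell^{2/p'}$ norm in $t$ and apply Lemma 5.1. This proves (5.3).

Put $\psi_t=\varphi_{t/2}-\varphi_t$. Because $\beta-n/p>|\mu|$, the telescoping series
$$\tilde f=\varphi*\varphi*\tilde f+\sum_t(\varphi_{t/2}+\varphi_t)*\psi_t*\tilde f$$
converges in $C^{|\mu|}$. Hence
$$|\nu(\tilde f)|\le C\|G\|_{L^{p'}(B)}\|\Delta^m\varphi*\tilde f\|_p+\sum_t\|(\varphi_{t/2}+\varphi_t)*\nu\|_{L^{p'}(B)}\|\psi_t*\tilde f\|_p .$$
Since $0<\beta<2m$, the standard estimates for local means in Besov spaces bound both $\|\Delta^m\varphi*\tilde f\|_p$ and the $\ell^q$ norm of $t^{-\beta}\|\psi_t*\tilde f\|_p$ by $Ch^{\beta-n/p}\|f\|_{B^\beta_{p,q}}$. Under (1.3), the same bound follows for the $\ell^2$ norm of $t^{-\beta_p}\|\psi_t*\tilde f\|_p$.

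Now use Lemma 2.1, (5.3) and the Cauchy–Schwarz inequality. Undoing the dilation supplies the factor $h^{-|\mu|}$. □

## 6 Divergence

Put $\sigma=m-\frac12$. Let $c_j\ge0$ be bounded with $\sum c_j^2=\infty$, and let
$$\gamma(t)=\sum_{j\ge0}c_j2^{-j\sigma}\cos(2^jt).$$
Then $\gamma\in C^{m-1,1/2}$. For $x'=(x_1,\dots,x_{n-1})$ and $\theta>0$ put $\Gamma_\theta(x')=(x',\theta\gamma(x_1))$. On this graph, the values of an $H^m$ function already determine a transversal derivative.

**Lemma 6.1** *Let $U\subset\mathbb R^{n-1}$ be open. If $v\in H^m(\mathbb R^n)$ vanishes on $\Gamma_\theta(U)$, then so does the trace of $\partial_nv$.*

**Proof.** Let $v=\sum_{i\ge0}v_i$ be a dyadic frequency decomposition, so that $\epsilon_i=2^{im}\|v_i\|_2$ is square summable. Put $v^j=\sum_{i\le j}v_i$ and $z^\sharp(x')=\sup_{x_n}|z(x',x_n)|$. The one-dimensional Sobolev inequality gives
$$\|(\nabla^kv_i)^\sharp\|_2\le C2^{i(k-\sigma)}\epsilon_i .$$
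Let $\Delta_j$ be the $m$-th difference in $x_1$ with step $2^{-j}$. For $U'\Subset U$ and large $j$ we have $\Delta_j(v\circ\Gamma_\theta)=0$ on $U'$.

Expand $v^j$ about $\Gamma_\theta(x')$ to degree $m-1$. Each component of the increment of $\Gamma_\theta$ is $O(2^{-j})$, and equals a polynomial in the step, without constant term and with bounded coefficients, up to $O(2^{-j(m-1)})$. So every monomial of degree at least 2 in the increments has $m$-th difference $O(2^{-jm})$. Of the linear terms, only the one in $x_n$ survives. Including the Taylor remainder and the term $v-v^j$, we find
$$2^{j\sigma}\theta\,\|(\partial_nv^j\circ\Gamma_\theta)\,\Delta_j\gamma\|_{L^2(U')}\le C\sum_{i\le j}2^{(i-j)/2}\epsilon_i+C\sum_{i>j}2^{(j-i)\sigma}\epsilon_i .$$
The right side is square summable in $j$. The left side remains so if $v^j$ is replaced by $v$, because $|\Delta_j\gamma|\le C2^{-j\sigma}$ and $\|(\partial_n(v-v^j))^\sharp\|_2\le C2^{-j(\sigma-1)}$.

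It now suffices to show that $\sum_j2^{2j\sigma}|\Delta_j\gamma|^2=\infty$ almost everywhere. Suppose this sum is bounded on a set $A\subset[0,2\pi]$ of positive measure. By [19, Ch. V, Lemma 6.5] there is a $J$ such that, for series in the frequencies $2^i$ with $i\ge J$, the $L^2(A)$ norm dominates a fixed multiple of the $\ell^2$ norm of the coefficients. Deleting the first $J$ terms of $\gamma$ keeps the sum bounded on $A$. The frequency $2^j$ has amplitude $(2\sin\frac12)^mc_j$ in $2^{j\sigma}\Delta_j\gamma$. Hence $\sum c_j^2<\infty$, a contradiction. □

**Theorem 6.2** *Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open. Let $2\le p\le\infty$, and suppose that (1.3) fails. There are a continuous, compactly supported $f\in B^\beta_{p,q}$ and finite sets $X_1\subset X_2\subset\dots\subset\Omega$ with dense union such that $|s_{X_k}f|\to\infty$ almost everywhere in $\Omega$.*

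**Proof.** By the embeddings between Besov spaces, we may assume $\beta=\beta_p$ and $q>2$. Take $c_j=(j+1)^{-1/2}$.

Let $Y\subset\Omega$ be any admissible finite set of centres. After a translation, $\Omega\setminus Y$ contains a closed disc $\Sigma=\bar U\times\{0\}$. Choose $\chi_0\in C_c^\infty(\Omega\setminus Y)$ equal to 1 near $\Sigma$, and $\chi\in C_c^\infty(\mathbb R)$ equal to 1 near 0. With the partial sums $\gamma_j$ of $\gamma$, put
$$f_\theta(x)=\chi_0(x)\sum_jc_j2^{-j\sigma}\cos(2^jx_1)\,\chi\big(2^j(x_n-\theta\gamma_j(x_1))\big).$$
For $k\le m+1$, the $k$-th derivatives of the $j$-th term have $L^p$ norm at most $Cc_j2^{j(k-\beta_p)}$. So $f_\theta$ stays bounded in $B^{\beta_p}_{p,q}$ as $\theta\to0$. For small $\theta$ we have
$$\theta f_\theta=\chi_0x_n\quad\text{on }\ Y\cup\Gamma_\theta(\bar U).$$

Let $Z_i$ be increasing finite sets with dense union in $\Gamma_\theta(\bar U)$. The functions $\theta s_{Y\cup Z_i}f_\theta=s_{Y\cup Z_i}(\chi_0x_n)$ vanish on $Y$ and have energy at most that of $\chi_0x_n$. They are therefore bounded in $H^m_{loc}$, uniformly in $i$ and $\theta$. A subsequence converges weakly, and locally uniformly, to a function $w_\theta$ which equals $x_n$ on $\Gamma_\theta(U)$. By Lemma 6.1, $\partial_nw_\theta=1$ there.

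Along a sequence $\theta\to0$, the $w_\theta$ converge to some $w$, locally uniformly and in $H^{7/4}_{loc}$. Since $\|z^\sharp\|_2\le C\|z\|_{H^{3/4}}$, the traces converge too, and $\partial_nw=1$ on $\Sigma$. Thus $w\not\equiv0$. Moreover $\Delta^mw=0$ on the connected dense set $\mathbb R^n\setminus(Y\cup\Sigma)$. By analyticity, $w\ne0$ almost everywhere.

Taking $\theta$ small and then $i$ large makes $|s_{Y\cup Z_i}f_\theta|$ arbitrarily large outside a subset of $\Omega$ of arbitrarily small measure. We can therefore choose nested sets $X_k$ with dense union, and functions $f_k$ of norm at most 1 supported in $\Omega$, such that $|s_{X_k}f_k|\ge8^k$ in $\Omega$ outside a set $E_k$ of measure at most $2^{-k}$.

Put $f=\sum2^{-k}\xi_kf_k$, with independent $\xi_k$ uniformly distributed on $[0,1]$. For $x\in\Omega\setminus E_k$, conditioning on the other $\xi_i$ shows that $|s_{X_k}f(x)|<2^k$ has probability at most $2^{1-k}$. By Fubini's theorem and the Borel–Cantelli lemma, almost every such $f$ has the required property. □

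## 7 Special radial basis functions

Let $\Omega$ be nonempty, bounded and open. Call a space of functions on $\mathbb R^n$ a *convergence class* if $s_{X_k}f\to f$ locally uniformly in $\Omega$ for every continuous $f$ in the space and all finite sets $X_k\subset\Omega$ whose fill distance in $\Omega$ tends to zero. After multiplying $f$ by a cutoff, Theorems 5.2 and 6.2 give the following.

**Theorem 7.1** *For $2\le p\le p_0(n,m)$, the space $B^\beta_{p,q}$ is a convergence class if and only if (1.3) holds. In particular, for every $n\ge2$ and every integer $m>n/2$, the Hölder space $C^\beta$ is a convergence class for $\beta>m-\frac12+\frac1{p_0}$, and $C^{m-1/2}$ is not.* □

For $\phi(r)=r^{2m-2}\log r$ in $\mathbb R^2$ and for $\phi(r)=r$ in $\mathbb R^3$ we have $p_0=\infty$, and the answer can be made exact on the scale of moduli of continuity. Let $\omega\not\equiv0$ be a concave modulus. Let $C^{m-1,\omega}$ consist of the functions with bounded derivatives up to order $m-1$ whose derivatives of order $m-1$ have modulus $O(\omega)$.

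**Theorem 7.2** *Let $n=2$ or $m=2$. Then $C^{m-1,\omega}$ is a convergence class if and only if*
$$\int_0^1\frac{\omega(t)^2}{t^2}\,dt<\infty .$$
*For $\omega(t)=t^\alpha$ with $\frac12<\alpha\le1$, the error on compact subsets of $\Omega$ is $O(h^{m-1+\alpha})$, uniformly over all sets of centres in $\Omega$.*

**Proof.** If the integral is finite, then $C^{m-1,\omega}\subset B^{m-1/2}_{\infty,2}$. The order follows from Theorem 5.2 with $p=q=\infty$.

Suppose the integral is infinite. By concavity, the piecewise linear interpolant of $\omega$ at the points $2^{-j}$, $j\ge0$, has the form $\sum_jb_j\min(1,2^jt)$ on $[0,1]$, with $b_j\ge0$. Thus
$$2^{J/2}\omega(2^{-J})=\sum_j2^{-|j-J|/2}\,2^{j/2}b_j .$$
By Young's inequality, $2^{j/2}b_j$ is not square summable, and neither is $c_j=\min(1,2^{j/2}b_j)$. With these coefficients, $\gamma\in C^{m-1,\omega}$. The proof of Theorem 6.2 now applies with $f_\theta=\chi_0\gamma(x_1)$. □

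**Remarks.**

- For thin plate splines in two and three variables, every $f\in C^{1,\alpha}$ with $\alpha>\frac12$ is approximated with local order $1+\alpha$. The orders in (1.1) are $1$ and $\frac12$. Contrary to the expectation in [17], weakening the dominance condition costs neither order nor locality here.
- Let $n=2$ or $m=2$, and let the centres lie in $K_R(x)$ with mutual distances at least $d$, where $d\le h\le h_0$. Then (5.3) with $t\approx d/(4h)$ bounds the Lebesgue function at $x$ by $C(h/d)^{m-1/2}$.
- We have not shown that $p_0=\infty$ is possible when $n\ge3$ and $m\ge3$. Only Lemma 4.5 is missing in those cases. Powers $r^s$ which are not polyharmonic, and points on the boundary of $\Omega$, are not treated.
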